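# How Large Must the Labeled Subset Be? Thresholds for the Subset Labeling Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

The subset labeling trick represents a set of $s$ target nodes by labeling $k$ of them at a time and pooling the outputs of a graph neural network (GNN). With a node-most-expressive GNN, it is known that $k=s-1$ gives structural representations and that $k=1$ does not. In this paper, we ask where the transition lies, and find that it depends on the graph class. On general graphs, the threshold is exactly $s-1$. On planar graphs, it is $(1/2+o(1))s$ when the outputs are pooled in one stage. It is $o(s)$ on graphs with no $K_4$ minor, and lies between $\sqrt{s/8}$ and $(2s)^{7/8}$ on forests. The same bounds hold for two-stage pooling, except that the planar lower bound becomes $s/4-1$. None of the bounds depends on the size of the graph or of its automorphism group.

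## 1 Introduction

Subgraph classification and hyperedge prediction require a representation of a node set $S$ inside a graph. Wang, Li, and Zhang (2025) show that a sufficiently expressive GNN computes a *structural* representation, one that separates all non-isomorphic targets, once the nodes of $S$ are labeled. Each target then needs its own labeled graph. Their *subset labeling trick*, which generalizes ID-GNN (You et al., 2021), labels only a $k$-node subset of $S$ and pools over all such subsets. Targets that overlap can then share labeled graphs.

For targets of size $s$, they prove that $k=s-1$ loses nothing, and give an example where $k=1$ fails. What happens in between?

We first give an example. Consider two parallel tracks running through $t$ switches. Each switch has two "straight" nodes and two "crossed" nodes, and the target set contains one of these pairs at every switch. Whether the tracks end up exchanged depends on the parity of the number of crossed switches, so any observation that skips a switch misses it. This graph is planar, and it uses two target nodes per switch. A non-planar variant uses only one.

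Our main theorem shows that this example is asymptotically the worst on planar graphs: **labeling half of the target nodes is necessary and sufficient**. Table 1 summarizes our results.

| Graph class | Lower bound | Upper bound |
|---|---|---|
| All graphs | $s-1$ | $s-1$ (Wang et al., 2025) |
| Planar | $\lfloor s/2\rfloor-1$ | $s/2+o(s)$ |
| No $K_4$ minor | $\sqrt{s/8}$ | $o(s)$ |
| Forests | $\sqrt{s/8}$ | $(2s)^{7/8}$ |

*Table 1: The subset size needed for structural representations with one-stage pooling. With two-stage pooling, only the planar lower bound changes, to $s/4-1$.*

## 2 Preliminaries

In this section, we recall the setting of Wang et al. (2025) and define the thresholds.

### 2.1 Structural Representations

A graph $A$ may have node and edge features. Planarity and minors refer to its underlying simple undirected graph. We write $(S,A)\simeq(S',A')$ if some isomorphism from $A$ to $A'$ maps $S$ to $S'$.

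The graph $A^{(P)}$ is $A$ with an extra label that is $1$ on $P$ and $0$ elsewhere. Throughout, AGG is injective on multisets and the GNN is *node-most-expressive* (NME). Thus $\mathrm{GNN}(u,A^{(P)})=\mathrm{GNN}(u',A'^{(P')})$ if and only if some isomorphism from $A$ to $A'$ maps $u$ to $u'$ and $P$ to $P'$.

### 2.2 Subset Pooling

**Definition 1 (Flat and nested pooling).** Let $P$ range over the $k$-subsets of $S$, and set
$$\mathrm{Flat}_k(S,A)=\mathrm{AGG}_{P,\;u\in S}\ \mathrm{GNN}(u,A^{(P)}),$$
$$\mathrm{Nest}_k(S,A)=\mathrm{AGG}_{P}\ \mathrm{AGG}_{u\in S}\ \mathrm{GNN}(u,A^{(P)}).$$

Nested pooling is the general formula of Wang et al. It reduces to flat pooling when both stages are sums.

**Definition 2 (Threshold).** For a graph class $\mathcal C$, let $\kappa_{\mathcal C}(s)$ be the least $k$ such that
$$\mathrm{Flat}_k(S,A)=\mathrm{Flat}_k(S',A')\iff(S,A)\simeq(S',A')$$
for all $A,A'\in\mathcal C$ and all node sets $S,S'$ of size $s$. Define $\kappa^*_{\mathcal C}(s)$ likewise using $\mathrm{Nest}_k$.

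Nested pooling determines flat pooling. For $k=s-1$, a single pair $(P,u)$ with $u\notin P$ determines $(S,A)$. Hence $\kappa^*\le\kappa\le s-1$.

## 3 The Limitation of Labeling Small Subsets

All proofs are in the appendix. We first show that the bound $s-1$ cannot be improved in general.

**Theorem 3.** *On the class of all graphs, $\kappa(s)=\kappa^*(s)=s-1$ for every $s\ge2$. One non-attributed graph with $8s+5$ nodes and maximum degree $4$ witnesses this.*

The next two results show that planarity, and even acyclicity, do not allow a constant subset size.

**Proposition 4.** *On planar graphs, $\kappa(s)\ge\lfloor s/2\rfloor-1$ and $\kappa^*(s)\ge s/4-1$ for every $s\ge2$.*

**Proposition 5.** *On trees of maximum degree $3$, $\kappa^*(s)>\sqrt{s/8}$ for every $s\ge2$.*

These failures occur with an NME GNN. The information is lost in pooling, so a stronger GNN cannot recover it.

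## 4 Subset Labeling Trick for Planar Graphs

### 4.1 From Pooling to Polynomials

A *weighting* on a finite set $U$ is a nonzero function $\mu:2^U\to\mathbb R$. For a polynomial $p$ in the variables $\mathbf 1[v\in T]$, $v\in U$, put $\langle\mu,p\rangle=\sum_T\mu(T)p(T)$.

**Definition 6 (Order).** The order $\operatorname{ord}\mu$ is the least degree of a polynomial $p$ with $\langle\mu,p\rangle\ne0$.

Let $\omega_S$ be the uniform distribution on the orbit of $S$ under $\mathrm{Aut}(A)$.

**Proposition 7.** *Let $S,S'$ be non-isomorphic $s$-node sets in $A$. If $\operatorname{ord}(\omega_S-\omega_{S'})\le k+1\le s$, then $\mathrm{Flat}_k(S,A)\ne\mathrm{Flat}_k(S',A)$.*

An NME GNN already separates targets in non-isomorphic graphs. It therefore remains to bound the order of $\omega_S-\omega_{S'}$.

### 4.2 Expressivity

Now we state our main theorem.

**Theorem 8.** *Uniformly over planar graphs and non-isomorphic $s$-node sets $S,S'$ in them,*
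$$\operatorname{ord}(\omega_S-\omega_{S'})\le s/2+o(s).$$
*Over graphs with no $K_4$ minor, the order is $o(s)$.*

Together with Propositions 4 and 7, this determines the planar threshold asymptotically.

**Corollary 9.** *On planar graphs, $\kappa(s)=(1/2+o(1))s$. On graphs with no $K_4$ minor, including outerplanar and series-parallel graphs, $\kappa(s)=o(s)$.*

The constant $1/2$ has a geometric source. We cut the graph along its separators of size at most two. When the targets spread over several parts, a potential argument shows that little of them needs to be inspected. A linear cost can build up only along a chain of parts that passes on a parity, as in the example. Each link of this chain has a half-turn symmetry that pairs up its target nodes, and only one node of each pair is needed.

## 5 Subset Labeling Trick for Forests

For forests, we obtain a polynomial saving.

**Theorem 10.** *Non-isomorphic $s$-node sets in a forest satisfy $\operatorname{ord}(\omega_S-\omega_{S'})\le(2s)^{7/8}$. Hence $\kappa(s)\le(2s)^{7/8}$ on forests.*

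On undirected trees with node features, a sufficiently deep 1-WL-GNN is NME. There, Proposition 5 and Theorem 10 describe ordinary message passing.

## 6 Related Work

The closest work is Wang et al. (2025), who treat $k=1$ and $k\ge s-1$. Papp and Wattenhofer (2022) and Qian et al. (2022) study $k$ marked nodes in message passing. Their hierarchies reflect the weakness of the underlying GNN, which plays no role here.

Flat pooling is a form of reconstruction from decks under a group action. Alon et al. (1989) give general bounds that are logarithmic in the order of the group. Radcliffe and Scott (2006) treat group extensions, Maynard and Siemons (2005) treat wreath products, and Pebody (2004) treats abelian groups. These bounds depend on the group, which can be arbitrarily large for fixed $s$, even for trees. We know of no earlier bound below $s-1$ that is uniform over planar graphs or forests. Reconstructing a tree from small induced subgraphs (Groenland et al., 2021) is a different problem, since the ambient graph is then unknown.

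Several of our tools are borrowed. Theorem 3 realizes a standard parity obstruction with the gadgets of Cai, Fürer, and Immerman (1992). The sets in Proposition 5 are the familiar hard inputs of a balanced AND–OR tree. The recursive description of planar symmetries goes back to Babai (1975); see also Klavík et al. (2022). The greedy step in Lemma 12 is the usual halving argument for teaching sets.

## 7 Conclusions

We determined how many target nodes subset pooling must label: all but one on general graphs, asymptotically half on planar graphs with flat pooling, and a vanishing fraction on graphs with no $K_4$ minor. Two constants remain undetermined. The planar ratio for nested pooling lies in $[1/4,1/2]$, and the exponent for forests lies in $[1/2,7/8]$. Our proof of Theorem 8 also gives no explicit rate for the $o(s)$ terms.

## Appendix A. Proofs

The *marginal* of $\mu$ on $U'\subseteq U$ is its image under $T\mapsto T\cap U'$. We use three facts.

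- **(O1)** The order is at most the largest size of a set in the support. To see this, test against the monomial of a largest set.
- **(O2)** If $p\mu\ne0$, then $\operatorname{ord}\mu\le\deg p+\operatorname{ord}(p\mu)$. Also, $\operatorname{ord}\mu$ is at most the order of any nonzero marginal, and $\operatorname{ord}(\mu\otimes\nu)\le\operatorname{ord}\mu+\operatorname{ord}\nu$.
- **(O3)** Let $\mathcal F\subseteq2^U$ be invariant under a group. Suppose every invariant weighting supported in $\mathcal F$ has order at most $d$. Then every invariant function on $\mathcal F$ agrees there with an invariant polynomial of degree at most $d$.

If (O3) failed, some invariant weighting on $\mathcal F$ would annihilate all these invariant polynomials. By averaging over the group, it would annihilate all polynomials of degree at most $d$.

### A.1 Proof of Proposition 7

Let $\mu=\omega_S-\omega_{S'}$ and $x_Q(T)=\mathbf 1[Q\subseteq T]$. The pairs $(P,u)$ with $u\notin P$ determine how many $(k+1)$-subsets of $S$ lie in each orbit. The number $\langle\omega_S,x_Q\rangle$ is the fraction of the orbit of $Q$ contained in $S$. So equal flat representations give $\langle\mu,x_Q\rangle=0$ whenever $|Q|=k+1$.

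On $s$-sets, each monomial of smaller degree is a positive multiple of the sum of the degree-$(k+1)$ monomials containing it. Thus $\operatorname{ord}\mu>k+1$. ∎

### A.2 Proof of Theorem 3 and Proposition 4

**The graphs.** Superscripts lie in $\mathbb F_2$. The graph $G_t$ has nodes $x_i^b$ for $0\le i\le t$. For $1\le i\le t$, *switch* $i$ has four nodes $y_i^{b,b'}$, each adjacent to $x_{i-1}^b$ and $x_i^{b'}$. Attach one leaf to $x_0^0$ and two leaves to $x_t^0$, so that every automorphism fixes these two nodes.

This graph is planar. Place $x_i^0,x_i^1$ at $\pm(i+1)$ on the horizontal axis for even $i$ and on the vertical axis for odd $i$, and draw the paths through the $y$-nodes as straight segments.

Obtain $G'_t$ by adding nodes $z_i^0,z_i^1$ to switch $i$ and joining $y_i^{b,b'}$ to $z_i^{b+b'}$. For $c\in\mathbb F_2^t$, the targets are
$$Y_c=\{y_i^{b,b'}:b+b'=c_i\}\ \text{ in }G_t,\qquad Z_c=\{z_i^{c_i}\}\ \text{ in }G'_t.$$
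Write $S_c$ for either family, and $e_j$ for the unit vectors.

The edges meeting $Y_c$ in $G_t$ connect $x_0^0$ to $x_t^0$ exactly when $\sum_i c_i=0$. In $G'_t$, these are the edges that meet the neighborhood of $Z_c$ but not $Z_c$. Hence $S_0$ and $S_{e_t}$ are non-isomorphic in both cases.

Each $f\in\mathbb F_2^{\{0,\dots,t\}}$ with $f_0=f_t=0$ gives an automorphism $\pi_f$ extending $x_i^b\mapsto x_i^{b+f_i}$. It maps $S_c$ to $S_{c+\partial f}$, where $(\partial f)_i=f_{i-1}+f_i$. Every vector of even weight has the form $\partial f$.

**Flat pooling.** Let $k+1<t$, and consider the pairs $(P,u)$ that meet exactly a given set $I$ of switches. Choose $j\notin I$. These pairs are the same for $S_0$ and $S_{e_j}$. The automorphism with $\partial f=e_j+e_t$ maps them bijectively to those of $S_{e_t}$. So $\mathrm{Flat}_k$ fails.

**Nested pooling.** Now let $I$ be the set of switches met by $P$. The same bijection works if the inner aggregate at $P$ is equal for $S_0$ and $S_{e_j}$. For this, it suffices that some $\pi_{f'}$ fixes $P$ pointwise and has $(\partial f')_j=1$.

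- In $G'_t$ with $k\le t-2$, choose distinct $j,j'\notin I$ and take $\partial f'=e_j+e_{j'}$.
- In $G_t$ with $2k<t-1$, choose $1\le j<t$ with $j,j+1\notin I$, and let $f'$ be nonzero only at $j$.

Taking $t=s$ in $G'_t$ proves Theorem 3. Taking $t=\lfloor s/2\rfloor$ in $G_t$ proves Proposition 4, where for odd $s$ we add the fixed node $x_0^0$ to both targets. ∎

### A.3 Proof of Proposition 5

Define leaf sets $E_d,F_d$ in the complete binary tree of depth $2d$. Let $E_0$ be the single leaf and $F_0=\emptyset$. Fill the four subtrees at depth two by
$$E_{d+1}=((E_d,E_d),(F_d,F_d)),\qquad F_{d+1}=((E_d,F_d),(E_d,F_d)).$$
By induction, $E_d$ and $F_d$ are non-isomorphic. Call the four leaves of a height-two subtree a *cell*. For $d\ge1$, both sets have two leaves in every cell, and so have size $4^d/2$.

Let $e_d,f_d$ be the uniform distributions on their orbits. We claim that $e_d-f_d$ annihilates every function of fewer than $2^{d-1}$ cells. This is clear for $d=1$. Writing juxtaposition for tensor products,
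$$e_{d+1}=\tfrac12(e_de_df_df_d+f_df_de_de_d),\qquad f_{d+1}=\tfrac14(e_df_d+f_de_d)(e_df_d+f_de_d).$$
Substitute $e_d=g+h$ and $f_d=g-h$. Both expressions equal $gggg$ plus terms with at least two factors $h$. A function of fewer than $2^d$ cells uses fewer than $2^{d-1}$ cells in one of any two factors. This proves the claim.

For $T$ in either orbit, the inner aggregate at $P\subseteq T$ depends only on the cells meeting $P$. Indeed, every other cell contains two leaves of $T$, and its four leaves are equivalent under automorphisms fixing $P$. So the number of $k$-subsets with a given inner aggregate is a sum of functions of at most $k$ cells. This number is constant on each orbit. By the claim, it is equal for $E_d$ and $F_d$ when $k<2^{d-1}$.

Take the largest $d$ with $4^d/2\le s$, so that $2^{d-1}>\sqrt{s/8}$. Attach a long path to the root, and pad both targets to size $s$ with the same path nodes. All automorphisms fix these nodes, so the argument is unchanged. ∎

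### A.4 Decomposing a Planar Graph

We use two classical theorems.

- Every 2-connected graph has a unique decomposition into a tree of *skeletons* glued along virtual edges. Each skeleton is a cycle, a simple 3-connected graph, or a bond (two nodes with at least three parallel edges), and is a minor of the graph. No two cycles and no two bonds are adjacent (Tutte, 1966; Cunningham and Edmonds, 1980).
- Every 3-connected planar graph is the graph of a convex 3-polytope on which all its automorphisms act as isometries (Mani, 1971).

We insert a two-edge bond between any two adjacent non-bonds. Then we build a rooted tree of *pieces*. Each piece is a subgraph with at most two *poles*, and its *ground set* $U$ consists of its other nodes.

1. The top piece is $A$. Its children are the components. Root the block–cut tree of each component at its center, which is a single block or cut node.
2. The piece $A_v$ consists of a distinguished node $v$ and everything below it, and has no poles. It is a leaf if no block lies below $v$. Otherwise its children are the leaf $\{v\}$ and one piece for each child block, with pole $v$.
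3. If a block is an edge, the children of its piece are the $A_w$ for its non-pole ends.
4. For any other block, consider the subtree of skeletons containing its pole, or the whole skeleton tree if it has no pole. Root the skeleton tree at the center of this subtree, choosing the bond if the center is an edge. Each skeleton, with everything below it, forms a piece. The root gives the piece of the block. The poles of any other skeleton are the ends of its parent virtual edge. The children are the pieces of the child skeletons and the $A_w$ for non-pole skeleton nodes $w$.

The ground sets $U_i$ of the children partition $U$. Isomorphisms of pieces must preserve features, the set of poles, any distinguished node, and the decomposition.

Let $\Gamma$ be the automorphism group of a piece. The construction is canonical, so $\Gamma=\mathrm{Aut}(A)$ at the top. Put $\varepsilon(g)=-1$ if $g$ swaps two poles and $\varepsilon(g)=1$ otherwise, and let $\Gamma^\circ=\ker\varepsilon$. Subscripts denote the same objects for children. The group $\Gamma$ permutes the children by isomorphisms. Extension by the identity gives $N=\prod_i\Gamma_i^\circ\le\Gamma^\circ$.

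**Lemma 11.** *Every non-leaf piece is of one of two forms.*

**Flexible.** *Some $\Gamma'\le\Gamma^\circ$ of index at most two in $\Gamma$ has the following property. The $\Gamma'$-orbit of $T\subseteq U$ is determined by the counts*
$$n_O(T)=\#\{i:(i,T\cap U_i)\in O\},$$
*where $O$ ranges over the $\Gamma'$-orbits of pairs $(i,Y)$ with $Y\subseteq U_i$. If $\varepsilon\ne1$, then $\varepsilon_i=\varepsilon$ on the stabilizer of each child $i$.*

**Rigid.** *The subgroup $N$ is normal, and at most two elements of $L=\Gamma/N$ fix three given children. If $\varepsilon\ne1$, then $|L|=2$ or $L\cong\mathbb Z_2^2$. In the latter case, $A$ has a $K_4$ minor, and some $\rho\in L$ with $\varepsilon(\rho)=-1$ fixes at most one child. Such a child is fixed by $L$, and if it has two poles, $\rho$ swaps them.*

*In a forest, all non-leaf pieces are flexible with $\Gamma'=\Gamma$.*

**Proof.** In items 1–3, isomorphic children can be permuted freely, so $\Gamma'=\Gamma$ works. For a bond, take the subgroup fixing both skeleton nodes. A flexible piece with $\varepsilon\ne1$ is a bond whose children share its poles.

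For the remaining skeletons, $N$ is the kernel of the action on the skeleton. For a cycle, node and edge stabilizers have order at most two, which gives the claims.

For a 3-connected skeleton, let $L$ act linearly on Mani's polytope. Associate with each child the ray through its node or edge midpoint. These rays are distinct. A nontrivial rotation fixes only two rays, so at most two elements fix three children.

If $\varepsilon\ne1$, then $L$ preserves the parent edge. It therefore lies in the group consisting of the identity, two reflections, and the half-turn $\rho$ about that edge's midpoint. The half-turn fixes one further ray. All of $L$ fixes this ray, and $\rho$ reverses any edge whose midpoint lies on it. ∎

The *oriented type* of $T$ at child $i$ is the $\Gamma_i^\circ$-orbit of $T\cap U_i$. Its *type* is the isomorphism class of the child together with this subset. Thus types at a fixed child are $\Gamma_i$-orbits, and an $N$-orbit is a list of oriented types.

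### A.5 Proof of Theorem 8

Put $\theta=1/2$ for planar graphs and $\theta=0$ for graphs with no $K_4$ minor. All pieces come from the class under consideration.

#### States and potentials

A *state* is a weighting $\mu$ on the ground set of a piece such that all sets in its support have one size $\sigma$, and $\mu(gT)=\chi(g)\mu(T)$ for $g\in\Gamma$. Here either $\chi=1$ (*even*) or $\chi=\varepsilon\ne1$ (*odd*). Its *kind* consists of its parity and the number $M$ of $\Gamma$-orbits in its support. Its *excess* is $\operatorname{ord}\mu-\theta\sigma$.

We prove that the excess is at most $o(\sigma)$ for each fixed kind. The theorem is the even case with $M=2$.

A $\Gamma^\circ$-invariant weighting $\nu$ has even and odd parts $\nu^\pm=(\nu\pm g\nu)/2$, where $\varepsilon(g)=-1$. If $\varepsilon=1$, set $\nu^+=\nu$ and $\nu^-=0$. Each nonzero part has order at least $\operatorname{ord}\nu$.

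Fix $m_0\ge10$ such that, for all $m\ge m_0$,
$$m!\le(0.39m)^{m-1},\qquad(3\log_2m+4)\ln m\le0.1m.$$
Set $c=1/(100m_0)$ and $B=3m_0(1+\ln m_0)$. Define the *potential* of a kind by $\varphi(1,\text{even})=0$, $\varphi(1,\text{odd})=2B/3$, and, for $M\ge2$,
$$\varphi(M,\text{even})=B+\ln M,\qquad\varphi(M,\text{odd})=B+\ln(M+c).$$
Then $\varphi(M,\text{even})<\varphi(M,\text{odd})<\varphi(M+1,\text{even})$. Write $\psi(K)=\varphi(K,\text{odd})$, so that $\psi(K)\le B+c+\ln K$.

#### A counting lemma

Let $\mathcal A$ be a nonempty set of $r$-tuples. A *reading* consists of a tuple in $\mathcal A$ and an order of the coordinates. Its *branching number* $K_j$ counts the values at the $j$-th coordinate among tuples that agree with the chosen one at all earlier coordinates. Always choosing a rarest value gives a *greedy* reading, which satisfies $\prod_jK_j\le|\mathcal A|$.

Call $\mathcal A$ *full* if, for each tuple and coordinate, another tuple of $\mathcal A$ differs from it in exactly that coordinate. Fixing coordinates preserves fullness in the others. By induction, a full set has at least $2^r$ tuples.

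**Lemma 12.** *Let $M,m\ge2$ and $1\le r\le\min(m,\,2M+3\log_2m+4)$. Suppose each tuple of $\mathcal A$ is drawn without replacement from one of $M$ given multisets of size $m$. Then some reading satisfies*
$$\sum_j\psi(K_j)\le m(B+\ln M-c).$$

**Proof.** We have $|\mathcal A|\le M\,m!/(m-r)!$, and always $K_j\le mM$. Use a greedy reading in the first three cases.

*Case $m\ge m_0$ and $M\ge0.4m$.* Here $M\,m!\le M^m(39/40)^{m-1}$, and $(m-1)\ln(40/39)\ge2cm$.

*Case $m\ge m_0$ and $M<0.4m$.* Here $r\le0.9m$, and
$$\ln(Mm^r)\le m\ln M+2M\ln(m/M)+0.1m\le m\ln M+m.$$
The sum is at most $0.9m(B+c)+m\ln M+m$, which suffices.

*Case $r=m<m_0$ and $M>m$.* Here $M\,m!\le\frac23M^m$, and $\ln(3/2)\ge2cm$.

*Case $m<m_0$, with $r<m$ or $M\le m$.* Identify the values with distinct real numbers. A full set of $r$-tuples has at least $r+1$ coordinate sums. Indeed, the tuples with the least last coordinate give $r$ sums by induction. Changing the last coordinate of the one with largest sum gives another.

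If $r=m$, then $\mathcal A$ has at most $M\le m$ sums, so it is not full. Some reading therefore has $K_r=1$. Whether $r=m$ or $r<m$, we obtain a sum of at most
$$(m-1)(B+c+\ln(mM))+2B/3,$$
which suffices by the choice of $B$. ∎

#### Step 1: An extremal sequence

For each kind, let $\lambda$ be the limit superior, as $\sigma\to\infty$, of the largest excess at size $\sigma$ divided by $\sigma$. By (O1), $\lambda\le1$. Even states with $M=1$ have order zero.

Suppose some $\lambda$ is positive. Since potentials tend to infinity, $\lambda/\varphi$ attains a maximum $\Lambda>0$ over the kinds with positive potential. Fix a maximizing kind, with $M$ orbits and potential $\varphi^*$.

For every $\gamma>0$, there is $C_\gamma\ge0$ such that **all** states satisfy
$$\operatorname{ord}\mu\le(\theta+\Lambda\varphi+\gamma)\sigma+C_\gamma.\tag{1}$$
Indeed, (O1) covers the kinds with $\Lambda\varphi\ge1$, and only finitely many kinds remain.

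Take states of the fixed kind with $\sigma\to\infty$ and excess at least $(\Lambda\varphi^*-o(1))\sigma$. Replace each by a state of the same kind, with no larger size and no smaller excess, whose piece has least possible height. The sizes still tend to infinity by (O1). We freely pass to subsequences. Two things are now impossible:

- **(A)** a bound $\operatorname{ord}\mu\le(\theta+\Lambda\varphi')\sigma+o(\sigma)$ with a constant $\varphi'<\varphi^*$;
- **(B)** a state of the same kind on a child, with no larger size and no smaller excess.

Over the support and all children, $|T\cap U_i|$ takes at most $D=\sqrt{2M\sigma}$ positive values, because these distinct values sum to at most $M\sigma$. So each indicator $\mathbf 1[|T\cap U_i|=a]$ agrees on the support with a polynomial of degree at most $D$.

For a $\Gamma$-orbit $\Omega$ of children and $a\ge1$, let $m_{\Omega,a}(T)$ count the $i\in\Omega$ with $|T\cap U_i|=a$. If this count varies on the support, subtract one of its values and multiply $\mu$ by the result. At degree cost $D$, we obtain a state with fewer orbits, and (1) gives (A). Hence **every $m_{\Omega,a}$ is constant on the support**.

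In particular, $b=\max_i|T\cap U_i|$ does not depend on $T$. We may assume $b/\sigma\to p$.

#### Step 2: One child holds almost all targets ($p=1$)

Choose $T$ in the support and its unique child $X$ with $|T\cap U_X|=b>\sigma/2$. Put $Z=T\setminus U_X$, and define $\nu(Y)=\mu(Y\cup Z)$ for $Y\subseteq U_X$. Multiplying by the size indicator at $X$ and the monomial of $Z$ gives
$$\operatorname{ord}\mu\le D+|Z|+\operatorname{ord}\nu=\operatorname{ord}\nu+o(\sigma).$$
Since (A) is impossible, $\nu$ has total mass zero, and each nonzero part $\nu^\pm$ has potential at least $\varphi^*$. In particular, the support of $\nu$ meets at least $M$ types.

Let $H\le\Gamma$ stabilize both $X$ and $Z$. Each $\Gamma$-orbit contributes at most one $H$-orbit to the support of $\nu$. Therefore all $M$ orbits contribute, and their $H$-orbits lie in distinct types. Writing $\delta_Z$ for the point mass at $Z$, we get
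$$\mu=\frac1{|H|}\sum_{g\in\Gamma}\chi(g)\,g(\nu\otimes\delta_Z).\tag{2}$$
As $\nu$ has mass zero, terms with $gX\ne X$ have zero marginal on $U_X$. So the marginal of $\mu$ there is
$$\frac1{|H|}\sum_{gX=X}\chi(g)\,g\nu.\tag{3}$$

*Suppose $\mu$ is even.* Then $\nu$ is constant on its $H$-orbits, so $\nu^+$ has $M$ types. The even part of (3) is a positive multiple of $\nu^+$. Thus $\operatorname{ord}\mu\le\operatorname{ord}\nu^+$, giving (B).

*Suppose $\mu$ is odd.* A nonzero $\nu^+$ would have potential below $\varphi^*$, so $\nu$ is odd with $M$ types. If $\varepsilon=\varepsilon_X$ on the stabilizer of $X$, then (3) is a positive multiple of $\nu$, again giving (B).

Otherwise the two characters differ. Each type in the support of $\nu$ is a single $H$-orbit on which $\nu$ takes both signs. So some $g\in H$ has $\varepsilon(g)=\varepsilon_X(g)=-1$. Hence $(\varepsilon,\varepsilon_X)$ maps the stabilizer of $X$ onto $\{\pm1\}^2$. By Lemma 11, the piece is rigid, $L\cong\mathbb Z_2^2$ fixes $X$, the element $g$ represents $\rho$, and $\theta=1/2$.

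Take $\tau\in\Gamma$ with image outside $\{1,\rho\}$. By (2), $\mu$ is a nonzero multiple of $\nu\otimes\zeta$, where $\zeta$ is the difference of the uniform distributions on the $N$-orbits of $Z$ and $\tau Z$. These orbits differ at some child $j\ne X$, so $\zeta$ has a nonzero marginal there.

Both orbits are $\rho$-invariant, and $\rho j\ne j$. Each therefore has at most $|Z|/2$ nodes in $U_j$. By (O1) and (O2),
$$\operatorname{ord}\mu\le\operatorname{ord}\nu+|Z|/2.$$
This gives (B) once more.

#### Step 3: The targets are spread out ($p<1$)

Let $R$ be a smallest set of children on whose union $\mu$ has a nonzero marginal. It is nonempty because $\operatorname{ord}\mu>0$. By $N$-invariance, the support of this marginal is described by a set $\mathcal T$ of tuples of oriented types. All smaller marginals vanish, so $\mathcal T$ is full.

Changing empty entries one at a time, we find a tuple in $\mathcal T$ whose sizes $a_i$ are all positive. Divide $R$ into *classes* according to the orbit $\Omega$ and the size $a$. For each class, let $r$ be its cardinality and let $m=m_{\Omega,a}\ge r$. Then $\sum_{\text{classes}}ma\le\sigma$.

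**The size of $R$.** For a flexible piece, $\mu$ is constant on each of the at most $2M$ orbits of $\Gamma'$ in its support. A product of at most $2M-1$ shifted counts $n_O$ isolates one of them. Expanding this product shows that $|R|\le2M-1$.

For a rigid piece with $|R|\ge3$, fix three coordinates of the chosen tuple. At least $2^{|R|-3}$ tuples agree with it there. By Lemma 11, at most $2M\sigma^3$ orbits of $N$ in the support have the prescribed positive sizes at these children. This improves to $2Mm^3$ if they belong to one class. For both forms of piece, we conclude that
$$|R|=O(\log\sigma),\qquad r\le2M+3\log_2m+4.$$

**Reading the children.** First multiply the marginal by the indicators of the sizes $a_i$, at total degree $|R|D=o(\sigma)$. Then fix the oriented types one child at a time, always keeping at least one tuple.

Suppose at most $K_i$ types remain at child $i$ when we reach it. Any $\Gamma_i^\circ$-invariant weighting on these types has a nonzero even or odd part, of potential at most $\psi(K_i)$. By (1) and (O3), the required indicator has degree at most $(\theta+\Lambda\psi(K_i)+\gamma)a_i+C_\gamma$.

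At the end one tuple remains, and it has nonzero mass. Since $\gamma$ is arbitrary and $|R|=o(\sigma)$,
$$\operatorname{ord}\mu\le\theta\sigma+\Lambda\sum_{i\in R}\psi(K_i)a_i+o(\sigma).\tag{4}$$

Fix $0<\eta\le c$ no larger than the gap between $\varphi^*$ and the next smaller potential. We will arrange that each class contributes at most $(\varphi^*-\eta)ma$ to the sum in (4). We allow one exception: a class with $m=1$ may contribute $\varphi^*a$. The sum is then at most $(\varphi^*-\eta)\sigma+\eta b$, which gives (A) because $p<1$.

**The case $M\ge2$.** For a class with $m\ge2$, apply Lemma 12 to the tuples of types currently remaining on that class. The multisets are those given by the $M$ orbits of $\Gamma$. Lift the chosen tuple to a remaining tuple of oriented types, and read it in the chosen order. The class contributes at most $(\varphi^*-c)ma$.

Treat all classes with $m=1$ together. Each $\Gamma$-orbit gives at most one tuple of types on them, so a greedy reading has $\prod K_i\le M$. At most one child has $K_i=M$, and all others have $\psi(K_i)\le\varphi^*-\eta$. If $\mu$ is odd, then $\psi(M)=\varphi^*$, and this child is the allowed exception.

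If $\mu$ is even and $K_i=M$, then each type of size $a_i$ at $i$ comes from exactly one $\Gamma$-orbit. The marginal at $i$ of $\mu\cdot\mathbf 1[|T\cap U_i|=a_i]$ thus has a single sign on each type. Its even part is nonzero and has $M$ types. By (1),
$$\operatorname{ord}\mu\le(\theta+\Lambda\varphi^*)b+o(\sigma),$$
which gives (A) directly.

**The case $M=1$.** Here $\mu$ is odd. We claim that every class has $r=1$ and at most one class has $m=1$. This suffices, because $K_i\le m$, $\psi(1)=\varphi^*$, and $\psi(m)\le m(2B/3-c)$ for $m\ge2$.

The claim is trivial if $|R|=1$. Otherwise the piece is rigid, and $2^{|R|}\le|\mathcal T|\le|L|\le4$. So $|R|=2$, and the four $N$-orbits form a $2\times2$ grid with alternating signs.

The involution $\rho$ reverses signs, so it pairs the orbits along one direction of the grid. Write $R=\{i,j\}$ so that, for every $T$ in the support, $T$ and $\rho T$ have the same oriented type at $j$ but not at $i$. As $L$ is abelian, they agree at every child in the orbit of $j$. Hence $i$ and $j$ lie in different classes.

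If $\rho j=j$, then $L$ fixes $j$, and only one type occurs there. It is a single oriented type, since $\rho$ preserves the oriented type while swapping the poles if there are two. This contradicts fullness. So $\rho j\ne j$. Every $T$ has equal sizes at $j$ and $\rho j$, so the class of $j$ has $m\ge2$. This proves the claim.

Steps 2 and 3 both end in contradictions. Hence no $\lambda$ is positive. ∎

### A.6 Proof of Theorem 10

Put $\alpha=7/8$. Let $\mu$ be a $\Gamma$-invariant weighting on a piece of a forest. Let $T_1,\dots,T_M$ represent the orbits in its support, with sizes now allowed to differ, and put $W=\sum_j|T_j|$. We prove
$$\operatorname{ord}\mu\le W^\alpha$$
by induction on the height, and then on $M$. The theorem is the case $W=2s$. The bound is clear for leaves and for $M=1$.

**Step 1: Counts have low degree.** Use the counts $n_O$ of Lemma 11 for pairs $(i,Y)$ with $Y\ne\emptyset$, and put $a_O=|Y|$. Call $O$ *active* if $n_O$ is not constant on the support. The active counts separate the $M$ orbits. For active $O$, let $q_O+1$ be the number of values of $n_O$, and let $c_O=\sum_jn_O(T_j)$. With sums over active orbits, put $w=\sum a_O$, and note that $W\ge\sum c_Oa_O$.

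Each active count agrees on the support with a polynomial of degree at most $w^\alpha$. To see this, fix $(i,Y)\in O$. The active types at $i$, together with the empty set, have total size at most $w$. By induction and (O3), an invariant polynomial of degree at most $w^\alpha$ indicates the type of $Y$ among them. Sum its copies over the orbit of $i$. Inactive types contribute a constant, which we subtract.

Let $r$ be the least degree of a polynomial in the active counts that pairs nontrivially with $\mu$. Then $r\le M-1$ and $\operatorname{ord}\mu\le rw^\alpha$, so we may assume $r\ge2$.

If a value of $n_O$ is taken on exactly $t$ orbits, we can isolate one of them with degree $q_O+t-1$. Hence $t\ge r-q_O+1$, and
$$c_O\ge\max(1,\,r-q_O+1)\cdot q_O(q_O+1)/2.\tag{5}$$

**Step 2: The case $r\ge3$.** Choose $O$ minimizing $q=q_O$. Restrict $\mu$ to the value of $n_O$ whose representatives have least total size. By induction,
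$$\operatorname{ord}\mu\le qw^\alpha+\bigl(W/(q+1)\bigr)^\alpha.$$
By (5), $W/w$ is at least $3$ for $q=1$, at least $6$ for $q=2$, and at least $q(q+1)/2$ for $q\ge3$. The coefficient of $W^\alpha$ is therefore at most, respectively,
$$3^{-\alpha}+2^{-\alpha}<0.93,\qquad2\cdot6^{-\alpha}+3^{-\alpha}<0.81,\qquad3\cdot6^{-\alpha}+4^{-\alpha}<0.93.$$
The last case uses that the bound decreases in $q$ for $q\ge3$.

**Step 3: The case $r=2$.** By (5), every $c_O$ is at least $2$, so $w\le W/2$. Call $O$ *light* if $c_O=2$. If none is light, then $\operatorname{ord}\mu\le2(W/3)^\alpha<W^\alpha$.

A light count has $q_O=1$ and takes each value on at least two orbits. So it equals $1$ on exactly two orbits and $0$ elsewhere. These two have weights of opposite signs, because $\langle\mu,n_O\rangle=0$. The light counts thus form the edges of a bipartite multigraph on the $M$ orbits. Discard its isolated vertices.

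Suppose at least five vertices remain. Some component has average set size at most $W/5$, and so contains two vertices of total size at most $2W/5$. The alternating sum of the counts along a path between them is nonzero only at its ends. Multiplying by it leaves a weighting of order at most $(2W/5)^\alpha$, by induction.

Suppose at most four vertices remain, so there are at most four adjacent pairs. Let $\ell$ be the sum of $a_O$ over light $O$. Some pair shares light types of total size at least $\ell/4$. Multiply by one of these counts to isolate the pair. Its active types have total size at most
$$w-\ell/4\le\tfrac38(3w-\ell)\le\tfrac38W.$$
By Step 1 with two orbits, the remaining order is at most $(3W/8)^\alpha$.

In both cases,
$$\operatorname{ord}\mu\le\bigl((1/2)^\alpha+(2/5)^\alpha\bigr)W^\alpha<0.995\,W^\alpha.\qquad∎$$
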